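# A First-Order Proof of the Regret-Variance Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit prediction with expert advice under strongly convex losses. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi showed that, with $K$ experts, the regret plus a multiple of the "variance" of the predictions can be kept at $O(\log K)$. Existing proofs rest on a second-order estimate of the logarithm or on exp-concavity, and their statistical consequences also need a martingale concentration inequality. We derive the trade-off, with the same constants, from the identity $(a+b)(a-b)=a^2-b^2$ and the bound $1-u\le e^{-u}$. The restrictions on the learning rate and on the range of the experts disappear. Our one-round inequality is affine in the loss, so we may take its conditional expectation. This gives the optimal high-probability rate of model selection aggregation, including early stopping, without a concentration inequality.

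## 1 Introduction

Prediction with expert advice is played over rounds $t=1,\dots,T$. In round $t$, $K$ experts announce predictions $y_t(1),\dots,y_t(K)$ in an interval $\mathcal Y\subseteq\mathbb R$. The learner answers with a convex combination $\hat y_t$ of them, pays $\ell_t(\hat y_t)$, and observes the derivative $g_t=\ell_t'(\hat y_t)$. Fix any expert $i^\star$ and put $y_t^\star=y_t(i^\star)$. The regret and the variance with respect to this expert are
$$
\mathcal R_T=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(y_t^\star)\big),\qquad V_T=\sum_{t=1}^T(\hat y_t-y_t^\star)^2 .
$$
Throughout, the losses are differentiable and $\mu$-strongly convex:
$$
\ell_t(y)-\ell_t(x)\le (y-x)\,\ell_t'(y)-\frac\mu2(y-x)^2\qquad\text{for all }x,y\in\mathcal Y. \tag{1}
$$

The main result of Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022), cited below as HZC, is the corollary in their Section 3.1. It takes $\mathcal Y=[-M/2,M/2]$, $|\ell_t'|\le M$ and $0<\eta<1/2$, and provides a learner with inputs $M,\eta$ and feedback $g_t$ such that
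$$
\mathcal R_T\le\frac{M^2\log K}{\eta}-\Big(\frac\mu2-\eta\Big)V_T . \tag{2}
$$
For $\eta<\mu/2$ this is a trade-off: unless the regret is negative, both the regret and the variance are $O(\log K)$.

We prove (2) by following the *reciprocal* of one expert's weight. Write
$$
\gamma=\eta/M^2,\qquad d_t(i)=\hat y_t-y_t(i).
$$
Our algorithms keep weights $p_t(i)$ that satisfy, in every round and for every expert,
$$
\frac{p_t(i)}{p_{t+1}(i)}\le 1-\gamma\big(g_t\,d_t(i)-\eta\, d_t(i)^2\big). \tag{3}
$$
No logarithm or exponential occurs in (3), and it is checked by multiplying out two factors. Taking the product over rounds then gives the trade-off.

**Lemma 1.** *Let $p_1,\dots,p_{T+1}$ be probability vectors with positive entries, where $p_1$ is uniform. If (3) holds with $g_t=\ell_t'(\hat y_t)$, then (2) holds for every $i^\star$.*

**Example 1.** For the squared loss with predictions and outcomes in $[-1,1]$, we have $\mu=2$ and $M=4$. The choice $\eta=1/2$ gives $\mathcal R_T\le 32\log K-\frac12V_T$, the motivating bound of HZC.

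**Remark 2.** We prove the guarantee (2) with the inputs, feedback and constants of HZC, but with a different update rule. Choosing the rule to fit (3) is part of the simplification. For their particular rule, the shortest argument we know is still the second-order one, which Appendix D recalls for comparison.

**Contributions and Outline.** In Section 3 we obtain (2) for every $\eta>0$ and every interval $\mathcal Y$. The entire proof consists of Lemmas 1 and 3, and it uses no result from the literature. We also show that the ordinary weighted mean suffices whenever $\eta\le\mu$, which includes the whole trade-off regime.

In Section 4 we take conditional expectations in (3). This yields both guarantees of HZC for model selection aggregation, with smaller constants and without the $\log\log T$ term in their early stopping bound.

Section 5 treats corrupted feedback and decreasing learning rates. The proofs are in the appendices.

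**Notation.** Logarithms are natural and $[K]=\{1,\dots,K\}$. The instantaneous regret is $r_t=\ell_t(\hat y_t)-\ell_t(y_t^\star)$. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ observations.

## 2 Related work

**Second-order bounds.** HZC analyse a version of Squint (Koolen and Van Erven, 2015). They combine a regret lemma for exponential weights with the inequality
$$
\log(1+x)\ge x-x^2\qquad(x\ge-1/2) \tag{4}
$$
of Cesa-Bianchi, Mansour and Stoltz (2007). The simplest earlier route to (2) that we know applies the Prod analysis of Gaillard, Stoltz and Van Erven (2014, Theorem 1) to linearized losses. One observes that the total weight is conserved, proves (4), checks that each increment lies in its range of validity, and applies (1).

That analysis is the closest to ours, and we borrow its conservation of weight. We remove (4) and the range check, together with the hypotheses that the check requires. For the deterministic bound, this is the whole saving.

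**Negative terms and high-probability bounds.** The saving is larger in statistical learning, where earlier online analyses prove a regret bound and then run a separate probabilistic argument.

- HZC use two versions of Freedman's inequality, bound a conditional variance, and tune a further parameter to cancel it.
- Wintenberger (2017) uses an empirical Bernstein inequality, proved by a second application of (4), and absorbs its quadratic term by curvature.
- Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) treat the wider class of bounded exp-concave losses. They run exponential weights on losses evaluated at midpoints, extract a negative term from a midpoint inequality, and apply Freedman's inequality.

In our argument, the product that proves (2) becomes a supermartingale once each $r_t$ is replaced by its conditional mean. No martingale variance has to be estimated. Some change to standard exponential weights is needed here. They are optimal in expectation, even without averaging (Høgsgaard, Rebeschini and Wegel, 2026), but their online to batch conversion is suboptimal in deviation (Audibert, 2007).

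**Origins of the other ingredients.** Choosing a prediction by the intermediate value theorem so that total capital cannot grow is the method of defensive forecasting (Vovk, 2007). Catoni (2012) uses influence functions to dispense with boundedness in mean estimation, and the damping in Algorithm 1 plays a similar role. Supermartingales with a wealth process in the denominator are classical in log-optimal investment (Algoet and Cover, 1988). Our contribution is the algebraic inequality (3) and its use for both regret and risk.

## 3 Our Algorithms

Both algorithms multiply each weight by a factor that is affine in $g_t$. Neither needs to normalize its weights.

### 3.1 An Algorithm for Every Learning Rate

> **Algorithm 1** (Damped linear update)
>
> **Input** $\eta>0$, $M>0$. **Initialize** $\gamma=\eta/M^2$ and $p_1(i)=1/K$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $y_t(1),\dots,y_t(K)$.
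> 2. Predict any $\hat y_t\in[\min_i y_t(i),\max_i y_t(i)]$ for which the numbers $d_t(i)=\hat y_t-y_t(i)$ satisfy
> $$\sum_{i=1}^K p_t(i)\,\frac{d_t(i)}{1+\gamma\eta\, d_t(i)^2}=0. \tag{5}$$
> 3. Receive $g_t$ and set
> $$p_{t+1}(i)=p_t(i)\Big(1+\frac{\gamma g_t\,d_t(i)}{1+\gamma\eta\, d_t(i)^2}\Big).$$

Equation (5) has one real unknown. It says that $\hat y_t$ is the average of the experts' predictions with coefficients proportional to $p_t(i)/(1+\gamma\eta\, d_t(i)^2)$, so distant experts are discounted.

**Lemma 3.** *For any feedback $g_1,\dots,g_T\in[-M,M]$, Algorithm 1 is well defined, each $p_t$ is a probability vector with positive entries, and (3) holds.*

Lemmas 1 and 3 together give the main theorem.

**Theorem 4.** *Let $\mathcal Y$ be any interval and let $\ell_1,\dots,\ell_T$ be differentiable and $\mu$-strongly convex on $\mathcal Y$. Run Algorithm 1 with any $\eta>0$ and feedback $g_t=\ell_t'(\hat y_t)$, and suppose that $|g_t|\le M$ for all $t$. Then, for every $i^\star\in[K]$,*
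$$
\mathcal R_T\le\frac{M^2\log K}{\eta}-\Big(\frac\mu2-\eta\Big)V_T .
$$

For instance, with $\eta=\mu/4$, either $\mathcal R_T<0$, or both $\mathcal R_T\le4M^2\log (K)/\mu$ and $V_T\le16M^2\log (K)/\mu^2$.

### 3.2 An Algorithm That Predicts with the Weighted Mean

Suppose, as HZC do, that the derivative is bounded on all of $\mathcal Y$. Then for $\eta\le\mu$ we can drop the damping, and no equation has to be solved. What remains is the algorithm of Gaillard et al. (2014), run with equal learning rates on linearized losses.

> **Algorithm 2** (Linear update)
>
> **Input** $\eta>0$, $M>0$. **Initialize** $\gamma=\eta/M^2$ and $p_1(i)=1/K$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $y_t(1),\dots,y_t(K)$ and predict $\hat y_t=\sum_i p_t(i)y_t(i)$.
> 2. Receive $g_t=\ell_t'(\hat y_t)$ and set $p_{t+1}(i)=p_t(i)\big(1+\gamma g_t\,d_t(i)\big)$.

**Lemma 5.** *Suppose that $0<\eta\le\mu$ and $|\ell_t'|\le M$ on $\mathcal Y$ for all $t$. Then each $p_t$ in Algorithm 2 is a probability vector with positive entries, and (3) holds. Consequently, Algorithm 2 satisfies (2).*

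## 4 Statistical Learning

We turn to model selection aggregation. Let $(X_t,Y_t)_{t=1}^T$ be independent copies of $(X,Y)$, and let $\mathcal F=\{f_1,\dots,f_K\}$ be a dictionary. The risk $R(f)=\mathbb E\,\ell(f(X),Y)$ is assumed finite on $\mathcal F$, and $f_{i^\star}$ denotes a minimizer.

We work under the hypotheses of HZC. Almost surely, $|f(X)|\le M/2$ for all $f\in\mathcal F$, and $\ell(\cdot,Y)$ is $\mu$-strongly convex on $[-M/2,M/2]$ with derivative bounded by $M$ in absolute value. This forces $\mu\le2$, because the derivative increases by at least $\mu M$ across the interval.

Run Algorithm 2 with $y_t(i)=f_i(X_t)$ and $\ell_t=\ell(\cdot,Y_t)$. After $S$ rounds, return
$$
\hat f=\frac1S\sum_{t=1}^S\hat f_t,\qquad\text{where}\quad \hat f_t=\sum_{i=1}^Kp_t(i)f_i .
$$

**Theorem 6.** *Let $0<\eta\le\mu/2$ and $\delta\in(0,1)$, and let $S$ be a stopping time with values in $[T]$. With probability at least $1-\delta$,*
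$$
R(\hat f)-\min_{f\in\mathcal F}R(f)\le\frac1S\left(\frac{M^2\log(K/\delta)}{\eta}-\frac12\Big(\frac\mu2-\eta\Big)V_S\right).
$$

Two choices of $\eta$ and $S$ give the two guarantees in Section 4.1 of HZC.

**Corollary 7.** *Put $B=4M^2\log(K/\delta)/\mu$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\eta=\mu/2$ and $S=T$, then*
$$
R(\hat f)-\min_{f\in\mathcal F}R(f)\le\frac{2M^2\log(K/\delta)}{\mu T}.
$$

*(b) Let $\eta=\mu/4$. Let $S$ be the first $s\in[T]$ with $\frac\mu8\min_{f\in\mathcal F}\sum_{t=1}^s(\hat y_t-f(X_t))^2\ge B$, and let $S=T$ if there is none. Then*
$$
R(\hat f)-\min_{f\in\mathcal F}R(f)\le\begin{cases}0&\text{if }S<T,\\ B/T&\text{if }S=T.\end{cases}
$$

For comparison, the explicit bound corresponding to (a) in Appendix B of HZC is at least $\frac{M^2}{\mu T}\big(4\log K+6\log(1/\delta)\big)$. Their version of (b) has
$$
\frac{M^2}{\mu}\Big(8\log K+(32+4\mu+3\mu^2)\log\frac{\log T}{\delta}\Big)
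$$
in place of $B$.

## 5 Further Extensions

Lemma 3 does not require $g_t$ to be a derivative. It therefore also yields the linearized bound in Section 3.1 of HZC, including its decreasing learning rates. For these we use the standard device of raising the weights to a power, as in Gaillard et al. (2014).

**Proposition 8.** *Let $\kappa_0\ge\dots\ge\kappa_T>0$, where $\kappa_{t-1}$ is known at the start of round $t$. In round $t$, perform one step of Algorithm 1 from $p_t$ with inputs $\kappa_{t-1}\eta$ and $M$. Call the result $q_{t+1}$, and take $p_{t+1}(i)$ proportional to $q_{t+1}(i)^{\kappa_t/\kappa_{t-1}}$. Then, for all $g_1,\dots,g_T\in[-M,M]$ and $i\in[K]$,*
$$
\sum_{t=1}^Tg_t\,d_t(i)\le\frac{M^2\log K}{\kappa_T\,\eta}+\eta\sum_{t=1}^T\kappa_{t-1}\,d_t(i)^2 .
$$

As an application, suppose the feedback is corrupted, so that $g_t=\ell_t'(\hat y_t)+c_t\in[-M,M]$. Take $\kappa_t=1$ and $\eta=\mu/8$. Following HZC, use (1) and $|c_td|\le c_t^2/\mu+\mu d^2/4$ to obtain their bound
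$$
\mathcal R_T\le\frac{8M^2\log K}{\mu}+\frac1\mu\sum_{t=1}^Tc_t^2-\frac\mu8V_T .
$$
We do not revisit their results on linear regression, selective sampling or abstention, or their lower bound for exponential weights.

## Appendix A. Details of Section 3 (Our Algorithms)

The first two proofs make up the complete proof of Theorem 4.

**Proof of Lemma 3.** Suppose that $p_t$ is a positive probability vector. The left side of (5) is continuous in $\hat y_t$, nonpositive at $\min_iy_t(i)$ and nonnegative at $\max_iy_t(i)$. So a solution exists, and (5) gives $\sum_ip_{t+1}(i)=1$.

Fix $i$ and put $a=1+\gamma\eta\, d_t(i)^2$ and $b=\gamma g_t\,d_t(i)$. Since $\gamma g_t^2\le\eta$, we have $b^2\le a-1\le a(a-1)$, that is,
$$
(a+b)(a-b)\ge a .
$$
In particular $|b|<a$, so $p_{t+1}(i)=p_t(i)(a+b)/a$ is positive, and
$$
\frac{p_t(i)}{p_{t+1}(i)}=\frac a{a+b}\le a-b .
$$
This is (3). ∎

**Proof of Lemma 1.** Put $c=\mu/2-\eta$. By (3) and (1),
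$$
\frac{p_t(i^\star)}{p_{t+1}(i^\star)}\le1-\gamma\big(r_t+c\,d_t(i^\star)^2\big). \tag{6}
$$
Apply $1-u\le e^{-u}$ and multiply over $t$ to get
$$
\frac1K\le\frac{p_1(i^\star)}{p_{T+1}(i^\star)}\le e^{-\gamma(\mathcal R_T+cV_T)} .
$$
Hence $\mathcal R_T+cV_T\le(\log K)/\gamma$, which is (2). ∎

We next treat the undamped update.

**Proof of Lemma 5.** Suppose that $p_t$ is a positive probability vector. Then $\hat y_t\in\mathcal Y$ and $\sum_ip_t(i)d_t(i)=0$, so $\sum_ip_{t+1}(i)=1$.

Fix $i$ and put $d=d_t(i)$, $g=g_t$ and $h=g-\eta d$. Adding (1) to its copy with $x$ and $y$ exchanged gives $\big(g-\ell_t'(y_t(i))\big)d\ge\mu d^2$. As $\eta\le\mu$, the number $h$ lies between $g$ and $\ell_t'(y_t(i))$, so $|h|\le M$. Using $\eta=\gamma M^2$, we find
$$
(1+\gamma gd)(1-\gamma hd)=1+\gamma^2d^2(M^2-gh)\ge1 .
$$
The two factors have a positive product, and their sum $2+\gamma\eta d^2$ is positive. Both are therefore positive. Thus $p_{t+1}(i)>0$ and $p_t(i)/p_{t+1}(i)\le1-\gamma hd$, which is (3). Lemma 1 now gives (2). ∎

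## Appendix B. Details of Section 4 (Statistical Learning)

**Proof of Theorem 6.** Put $c=\mu/2-\eta\ge0$ and $d_t=d_t(i^\star)$. Since $|\gamma r_t|\le\gamma M^2=\eta\le1$, we have $0\le1-\gamma r_t\le2$. Lemma 5 supplies (3), and hence (6), so
$$
\frac{p_t(i^\star)}{p_{t+1}(i^\star)}\le(1-\gamma r_t)\Big(1-\frac{\gamma c\,d_t^2}2\Big)\le(1-\gamma r_t)\,e^{-\gamma c\,d_t^2/2}. \tag{7}
$$
The predictor $\hat f_t$ depends only on the first $t-1$ observations, so
$$
\Delta_t:=\mathbb E_{t-1}[r_t]=R(\hat f_t)-R(f_{i^\star}).
$$
Define
$$
Z_t=\frac1{p_{t+1}(i^\star)}\exp\Big(\gamma\sum_{s=1}^t\Delta_s+\frac{\gamma c}2V_t\Big),\qquad Z_0=K .
$$
By (7), $Z_t\le Z_{t-1}e^{\gamma\Delta_t}(1-\gamma r_t)$. The right side is affine in $r_t$, and therefore
$$
\mathbb E_{t-1}[Z_t]\le Z_{t-1}\,e^{\gamma\Delta_t}(1-\gamma\Delta_t)\le Z_{t-1}.
$$
As $S$ is a bounded stopping time, $\mathbb E Z_S\le K$. By Markov's inequality, $Z_S\le K/\delta$ with probability at least $1-\delta$. On this event, $p_{S+1}(i^\star)\le1$ gives
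$$
\sum_{t=1}^S\Delta_t\le\frac{\log(K/\delta)}\gamma-\frac c2V_S .
$$
By convexity of the risk, the left side is at least $S\big(R(\hat f)-R(f_{i^\star})\big)$. ∎

**Proof of Corollary 7.** Part (a) is Theorem 6 with $\eta=\mu/2$. For $\eta=\mu/4$, the theorem bounds the excess risk by $(B-\frac\mu8V_S)/S$. This is at most $B/T$ when $S=T$. When $S<T$, the stopping rule ensures that $\frac\mu8V_S\ge B$. ∎

## Appendix C. Details of Section 5 (Further Extensions)

**Proof of Proposition 8.** Let $\theta=\kappa_t/\kappa_{t-1}\le1$. By concavity, $\sum_jq_{t+1}(j)^\theta\le K^{1-\theta}$, so $Kp_{t+1}(i)\ge(Kq_{t+1}(i))^\theta$. Lemma 3 with learning rate $\kappa_{t-1}\eta$, followed by $1-u\le e^{-u}$, gives
$$
\frac{\log(Kp_{t+1}(i))}{\kappa_t}\ge\frac{\log(Kq_{t+1}(i))}{\kappa_{t-1}}\ge\frac{\log(Kp_t(i))}{\kappa_{t-1}}+\frac{\eta}{M^2}\big(g_t\,d_t(i)-\kappa_{t-1}\eta\, d_t(i)^2\big).
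$$
Sum over $t$, and use $Kp_1(i)=1$ and $p_{T+1}(i)\le1$. ∎

## Appendix D. The Second-Order Argument

Nothing above depends on this appendix. It records the known proof of (2) for the update rule of HZC, in the potential form of Koolen and Van Erven (2015).

Put $x_t(i)=\gamma g_t\,d_t(i)$. The rule predicts with the mean under weights proportional to $w_t(i)$, where $w_1(i)=1$ and
$$
w_{t+1}(i)=w_t(i)\,e^{x_t(i)-x_t(i)^2}.
$$
The function $\log(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$, which proves (4). The assumptions $\mathcal Y=[-M/2,M/2]$, $|g_t|\le M$ and $\eta\le1/2$ give $|x_t(i)|\le1/2$, so (4) applies:
$$
\sum_iw_{t+1}(i)\le\sum_iw_t(i)\big(1+x_t(i)\big)=\sum_iw_t(i).
$$
Hence $\sum_t\big(x_t(i^\star)-x_t(i^\star)^2\big)\le\log K$. The bound $x_t(i^\star)^2\le\gamma\eta\, d_t(i^\star)^2$ and (1) then give (2).

The one-round estimate in this argument has the loss inside an exponential. Its conditional expectation therefore involves more than the mean of the loss, which is why a further inequality is needed to reach the risk. In (6), the loss enters linearly.
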